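\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Multi-stage Coding With Reversible Inputs:\\ Capacity for Two Stages and Uncomputability for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete memoryless channels that are written in $K$ stages are considered. Each stage sees noncausally the states left by the earlier ones, and the decoder must recover the message and all inputs. For two stages, Kittichokechai, Oechtering, and Skoglund found the capacity, which involves a \emph{two-stage coding condition}. We extend the problem to $L$ rounds, in which $L$ fixed groups of cells are processed one after another. The original problem is $K=2$, $L=1$.

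For two stages and every $L$, we derive a single-letter capacity expression and an exponential strong converse. If the two-stage coding condition is active, each additional round strictly increases the capacity. For every $K$, the capacity converges geometrically in $L$ to a single-letter limit that has no such condition. In contrast, for every $K\ge3$ and every finite $L$, including $L=1$, no algorithm approximates the capacity of all channels with rational transition probabilities to within a fixed number of bits. This last result uses the known undecidability of subgroup tests.
\end{abstract}

\section{Introduction}

Gel'fand and Pinsker \cite{GP} found the capacity of a channel whose state is known noncausally to the encoder. In a rewritable memory the state is itself the outcome of an earlier write, which led Weissman \cite{Weissman} to channels with action-dependent states. Sumszyk and Steinberg \cite{SS} studied a decoder that recovers the channel input along with the message. Kittichokechai, Oechtering, and Skoglund \cite[Theorem 2]{KOS} combined the two features. With action $A$, encoder state $S$, \emph{reversible input} $X$, and an output $Y$ that includes the decoder's state information, their capacity expression is
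\begin{equation}\label{eq:KOS}
\max\,[I(A,X;Y)-I(X;S|A)]\quad\text{subject to}\quad I(X;Y|A)\ge I(X;S|A).
\end{equation}
They named the constraint the two-stage coding condition, and showed by example that it can be active.

The same authors later considered more stages, with a message for each stage \cite{KOSmulti}. They obtained the capacity region for two stages, and inner and outer bounds for three or more. We know of no later work that closes this gap. In another direction, Choudhuri and Mitra let the action depend on past states. This does not increase the capacity of Weissman's channel \cite{CM}, although it can help state estimation \cite{CM2}. A strong converse for the Gel'fand--Pinsker channel, without actions or input reconstruction, is due to Tyagi and Narayan \cite{TN}.

In this work we determine how far \eqref{eq:KOS} extends in the number $K$ of stages and in the number $L$ of rounds of adaptation. Alphabets are finite throughout. Theorem~\ref{th:two} gives the capacity for $K=2$ and every $L$, with an exponential strong converse, and its case $L=1$ strengthens \eqref{eq:KOS}. Theorem~\ref{th:limit} gives the limit $L\to\infty$ for every $K$. Theorem~\ref{th:three} shows that in all remaining cases, $K\ge3$ and $L<\infty$, the capacity is not a computable function of the channel. Thus no computable bounds can meet for all three-stage channels, even with a single message.

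Uncomputability is known for channels with memory \cite{EP} and, recently, for memoryless networks (see \cite{Gauss} and its references). Li \cite{Li} proved that network coding is undecidable. Our model is memoryless across cells, with one sender and one receiver who learns everything that is sent. We reduce from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV,BCV}. The reduction adapts the random ordering argument for locally recoverable codes \cite{TB}, the Lov\'asz extension \cite{Lovasz}, and the principle of Friedgut, Kalai, and Naor \cite{FKN} that a nearly linear Boolean function nearly depends on one variable. We prove the versions of these three tools that we need. The coding theorems use the likelihood encoder \cite{SCP} and the change-of-measure method \cite{GE,TW}.

Section~\ref{sec:rounds} contains the model, the coding theorems, and an example. Section~\ref{sec:three} treats three or more stages. A discussion and the conclusion follow in Sections~\ref{sec:disc} and~\ref{sec:concl}, and the detailed proofs are in the appendices.

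\textit{Notation}: Subscripts of $X$ and $S$ refer to stages, with $X_j^k=(X_j,\dots,X_k)$ and $X^k=X_1^k$. Boldface denotes the sequence over all cells. We write $X[l]$ for its part in round $l$, and $X[\ge l]$ for its part in rounds $l,\dots,L$. Also $[n]=\{1,\dots,n\}$. Logarithms are binary unless stated otherwise.

\section{Coding in Rounds With Reversible Inputs}\label{sec:rounds}

In this section the encoder may finish writing one group of cells before it starts the next. We formulate the problem, state the coding theorems, and return to the rewrite example of \cite{KOS}.

\subsection{Problem Formulation and Main Results}

A $K$-stage channel consists of transition probabilities $W_k(s_k|x^k,s^{k-1})$, $k\in[K]$, on finite alphabets. They act independently on different cells. We call $X=X^K$ the input, $S=S^{K-1}$ the state, and $Y=S_K$ the output.

\begin{definition}
An $L$-round code of length $n$ divides the cells into fixed groups of sizes $n_1,\dots,n_L\ge0$. In round $l$ the stages $k=1,\dots,K$ are applied in turn to group $l$. The input $X_k[l]$ is a function of the uniform message $M$, the states of all earlier rounds, and $S^{k-1}[l]$. Outputs are not fed back. The decoder estimates $(M,\mathbf X)$ from $\mathbf Y$, and it is correct if the whole estimate is correct.
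\end{definition}

\begin{definition}
A rate $R$ is \emph{achievable} with $L$ rounds if there are $L$-round codes with at least $2^{nR-o(n)}$ messages whose error probability tends to zero. The largest such rate is the \emph{capacity} $C_{K,L}$.
\end{definition}

The problem of \cite{KOS} is $K=2$, $L=1$, with $(X_1,S_1,X_2,S_2)$ in place of $(A,S_e,X,(Y,S_d))$.

Let $\mathcal P$ be the compact convex set of laws of $(X,S,Y)$ that satisfy $P(x^k,s^k)=P(x^k,s^{k-1})W_k(s_k|x^k,s^{k-1})$ for all $k$. For $P\in\mathcal P$ define
\[
G_k(P)=I(X_k^K;Y|X^{k-1})-\sum_{j=k}^K I(X_j;S^{j-1}|X^{j-1}),\qquad F=G_1,\qquad G=G_2 .
\]
For $K=2$, the expression \eqref{eq:KOS} is the maximum of $F$ subject to $G\ge0$.

\begin{theorem}\label{th:two}
For every two-stage channel and every $L\ge1$,
\begin{equation}\label{eq:cap}
C_{2,L}=\max\sum_{l=1}^L\tau_lF(P_l),
\end{equation}
where the maximum is over probability vectors $(\tau_l)$ and $P_1,\dots,P_L\in\mathcal P$ such that
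\begin{equation}\label{eq:cond}
\tau_lG(P_l)+\sum_{j>l}\tau_jF(P_j)\ge0,\qquad l=1,\dots,L .
\end{equation}
Moreover, for each $R>C_{2,L}$ there is $\epsilon>0$ such that, for large $n$, every $L$-round code of rate at least $R$ is correct with probability at most $2^{-\epsilon n}$.
\end{theorem}

Put $W(s,y|x)=\prod_kW_k(s_k|x^k,s^{k-1})$. Let $C_Q$ be the capacity of the ordinary channel $Q(y|x)=\sum_sW(s,y|x)$. An encoder that ignores the states achieves $C_Q$. Let $C^*=\max_{\mathcal P}F$ and $a=\sum_k\log|\mathcal X_k|$.

\begin{theorem}\label{th:limit}
For every $K$-stage channel, $C_Q\le C_{K,L}\le C^*$. If $C_Q=0$, then $C^*=0$. Otherwise
\begin{equation}\label{eq:geom}
C^*-C_{K,L+1}\le\frac{a}{a+C_Q}\,(C^*-C_{K,L}).
\end{equation}
In particular, $C_{K,L}\to C^*$ as $L\to\infty$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{th:two} and \ref{th:limit}]
Each round uses a superposition code and passes a hash of its indices to the later rounds. The decoder works backward. For the converse we condition on correct decoding and bound the entropy generated from round $l$ onward. The details are in Appendix~\ref{app:coding}.
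\end{IEEEproof}

\begin{remark}
The achievability argument in \cite{KOS} needs $G(P)>0$. Some channels, including Example~1 of that paper, have no such $P$. Our proof covers them, and \eqref{eq:KOS} remains valid.
\end{remark}

\subsection{Other Results}

\begin{corollary}
If the two-stage coding condition is active, that is, $C_{2,1}<C^*$, then $C_{2,1}<C_{2,2}<\dots<C^*$.
\end{corollary}
\begin{IEEEproof}
The last round with $\tau_l>0$ has $G(P_l)\ge0$, hence $F(P_l)\le C_{2,1}$. So $C_{2,L}<C^*$, and \eqref{eq:geom} gives the strict increase.
\end{IEEEproof}

\subsection{Example}

In \cite[Example 1]{KOS} a bit $X_1$ is written through a binary symmetric channel with crossover probability $0.1$, and $X_2$ indicates whether the write is repeated. There $C_{2,1}=1-h_2(0.1)\approx0.5310$, where $h_2$ is the binary entropy, and $C^*$ is found numerically to be $0.6690$.

Let $P_1$ use a uniform $X_1$, and rewrite every wrong cell and a third of the correct ones. Then
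\[
F(P_1)=1-1.4\,h_2(0.1)+0.4\,h_2(0.25)\approx0.6679,\qquad G(P_1)=F(P_1)-1+h_2(0.04)\approx-0.0898 .
\]
Let $P_2$ use a uniform $X_1$ and never rewrite. The choice $\tau_1=0.85$ satisfies \eqref{eq:cond} and gives $C_{2,2}>0.647$. One additional round thus recovers most of the loss.

\section{Three or More Stages}\label{sec:three}

In this section we show that Theorem~\ref{th:two} has no computable counterpart for $K\ge3$. We state the result, recall subgroup tests, and construct channels that simulate them.

\subsection{Problem Formulation and Main Results}

A channel is given to an algorithm as a table of rational transition probabilities. The alphabets are part of the input.

\begin{theorem}\label{th:three}
Fix $K\ge3$ and a finite $L\ge1$. No algorithm, given a $K$-stage channel and a rational $R$, halts exactly when $C_{K,L}<R$. Consequently, no algorithm approximates $C_{K,L}$ for all channels to within a fixed number of bits.
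\end{theorem}

A \emph{test} consists of finitely many generators $g$, a finite set $\mathcal W$ of words in the letters $g^{\pm1}$, and a family $\mathcal A$ of subsets of $\mathcal W$. Permutations $\sigma_g$ of a finite nonempty set define permutations $\sigma_w$ by composition. A point $i$ is \emph{accepted} if $\{w\in\mathcal W:\sigma_wi=i\}\in\mathcal A$. The \emph{value} of the test is the supremum of the accepted fraction over all finite sets and permutations.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{th:tests}
There is an algorithm that maps a Turing machine to a test whose value is $1$ if and only if the machine halts.
\end{theorem}

In \cite{BCLV} the value is called the sofic value, and one of finitely many conditions is drawn at random. Requiring all those of positive probability at once does not affect whether the value is $1$. By adding words that $\mathcal A$ ignores, we may assume that $\mathcal W$ is closed under prefixes and contains the empty word $\varnothing$.

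\subsection{The Channel of a Test}

We define \emph{types}, \emph{switches}, and \emph{registers}. Each type $t$ has an integer weight $k_t$. Each switch and each register has a type. The registers are divided into \emph{pools} of two or three registers of distinct types. A register is wired to one switch of each other type in its pool. A switch may be wired to several registers.

Start with types $\alpha,\beta$ of weight $1$, a switch $a_g$ of type $\alpha$ for each generator, and a switch $b_w$ of type $\beta$ for each $w\in\mathcal W$. Then create pools $1,\dots,J$ as follows. Pool $j$ introduces a new type $\zeta$ of weight $4^j$.
\begin{enumerate}
\item For each nonempty $w\in\mathcal W$ create a \emph{triangle pool} with types $\zeta,\alpha,\beta$. Put $(s,s',s'')=(a_g,b_{w'},b_w)$ if $w=w'g$, and $(s,s',s'')=(a_g,b_w,b_{w'})$ if $w=w'g^{-1}$. Wire the $\zeta$-register to $s$ and $s''$, and the $\alpha$-register to $s'$. Use new switches for the three remaining wires.
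\item For each switch $s$ that exists after 1), of type $t$ say, create an \emph{edge pool} with types $\zeta,t$. Wire the $\zeta$-register to $s$, and the $t$-register to a new switch.
\end{enumerate}
Let $\kappa_j$ be the total weight of the types in pool $j$. Then $4^j<\kappa_j<4^{j+1}$, and $k_\zeta>k_t$ in every edge pool.

Let $\cR$ be the set of registers. Call $d$ \emph{admissible} if it is the fourth power of a positive multiple of $2|\cR|\kappa_1\cdots\kappa_J$. For a register $r$ of type $t$ in pool $j$, put
\[
\delta_r=\frac{k_t}d,\qquad\pi_r=\frac{\kappa_j}d,\qquad\rho_r=\pi_r-\delta_r,\qquad\mu_r=\frac{\rho_r}{\pi_r},\qquad\lambda_r=\frac{\delta_r}{\pi_r^2}.
\]
Each $\lambda_r$ is an integer, at least $2$ and of order $d$. The numbers $\mu_r\in(0,1)$ and $\lambda_r\rho_r=\mu_r(1-\mu_r)$ do not depend on $d$. Also $\sum_r(1-\mu_r)=J$ and $\delta:=\sum_r\delta_r\le1/2$. Finally, let
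\[
\omega=d^{3/2},\qquad\Lambda=\omega+\sum_r(\lambda_r+1),\qquad\log q=d^{3L+3}.
\]

In each cell the channel acts as follows.

\textit{Stage 1}: The input alphabet has one letter. The state $T=(T_r)$ is uniform on $\mathbb Z_q^{\cR}$.

\textit{Stage 2}: The input is $X_2\in\mathbb Z_q^\Lambda$. The state $N=(N_t)$ consists of fresh independent bits with $\Pr(N_t=1)=k_t/d$.

\textit{Stage 3}: The input $X_3=(f,\hat T)$ consists of a bit $f_s$ for each switch and a vector $\hat T\in\mathbb Z_q^{\cR}$. A register of type $t$ is \emph{demanded} if $N_t=1$. It is \emph{exposed} if one of its switches equals $1$. The cell \emph{fails} if $f_{b_\varnothing}=1$ and $\{w:f_{b_w}=1\}\notin\mathcal A$. The cell is \emph{bad} if it fails, or if some demanded register $r$ is exposed or has $\hat T_r\ne T_r$. Its \emph{charge} is
\[
\sum_{r\text{ exposed}}(\lambda_r+1)+\omega\,1\{\text{bad}\}.
\]
The output consists of $N$, $f$, the flag $1\{\text{bad}\}$, the values $T_r$ of the exposed registers, and the first $\Lambda-\text{charge}$ symbols of $X_2$.

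Define the rational numbers
\[
\Gamma=\Lambda-\delta,\qquad\theta=(\delta/\Lambda)^{L-1},\qquad\ell=J+\sum_r\lambda_r\rho_r,\qquad R_d=\Gamma-\theta(\ell+d^{-1/4}).
\]

\begin{proposition}\label{prop:red}
Fix a test and $L$.
\begin{enumerate}
\item If the value is $1$, then $C_{3,L}\ge R_d\log q$ for all admissible $d\ge d_0$, where $d_0$ is computable from the test and $L$.
\item If $C_{3,L}\ge R_d\log q$ for infinitely many admissible $d$, then the value is $1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Given good permutations, the second stage sends parity checks that link registers of different cells. The third stage exposes the other members of the check of each demanded register. Conversely, every code that is nearly as good uses its switches in this way, and permutations can be read off from them. See Appendices~\ref{app:red} and~\ref{app:rigid}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:three}]
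Trivial initial stages can be added, so let $K=3$. Suppose that the first algorithm exists. Given a Turing machine, form its test, and run the algorithm in parallel for all admissible $d\ge d_0$ with $R=R_d\log q$. By Proposition~\ref{prop:red} and Theorem~\ref{th:tests}, some run halts if and only if the machine does not. This is impossible.

The product of $k$ copies of a channel has capacity $kC_{K,L}$, since each group of cells can be padded to a multiple of $k$. An approximation with fixed error would therefore give approximations with arbitrarily small error, and hence the first algorithm.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

\subsection{The Two-stage Coding Condition}
When $G(P_l)<0$, the decoder lacks $-n_lG(P_l)$ bits about the second-stage input of round $l$, even if it knows the action. The action of that round was chosen too early to supply them. Condition \eqref{eq:cond} says that the later rounds can supply them, up to their total net rate. The original condition is the case in which no later round exists.

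\subsection{Two Stages Versus Three}
With three stages, the second input can describe the first state before the second state is known. The third input can then expose data in one cell to meet a demand in another. The best pattern of links between cells is an optimization over finite structures of unbounded size.

Theorem~\ref{th:three} excludes formulas of the usual kind. Consider a maximum of a rational linear combination of entropies, over a computable number of variables with computable alphabet sizes, under Markov constraints and non-strict entropy inequalities. A grid search with slightly relaxed constraints gives upper bounds that converge to this maximum. So no such formula equals $C_{K,L}$ for all channels. The theorem does not exclude formulas for particular channels or for fixed alphabets.

\section{Conclusion}\label{sec:concl}
With reversible inputs, the capacity has a single-letter expression for two stages and any number of rounds, and for any number of stages in the limit of many rounds. For three or more stages and a fixed number of rounds, it cannot be computed from the channel. Our construction uses very large alphabets, and the three-stage problem for small alphabets remains open.

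\appendices
\section{Proof of Theorems \ref{th:two} and \ref{th:limit}}\label{app:coding}

Let $\eta(P)=-\Ex\log W(S,Y|X)$, which is linear in $P$. For $P\in\mathcal P$ the chain rule gives $H(X,S,Y)=\sum_kH(X_k|X^{k-1},S^{k-1})+\eta$. Therefore
\begin{equation}\label{eq:id}
F=H(Y)+H(S|X,Y)-\eta,\qquad G=H(Y|X_1)+H(S|X,Y)-\eta .
\end{equation}
So $F$ and $G$ are concave, and $F-G=I(X_1;Y)\ge0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
H(S|X,Y)-\eta=\Ex\log\frac{W(S,Y|X)}{P(S|X,Y)}\le\Ex\log Q(Y|X).
\end{equation}

\subsection{Achievability Proof}

\begin{lemma}\label{lem:add}
Let $R_0\ge0$ be achievable with $L$ rounds. Let $P\in\mathcal P$ and $0<\tau\le1$ satisfy $\tau G_k(P)+(1-\tau)R_0>0$ for all $k\in[K]$. Then $\tau F(P)+(1-\tau)R_0$ is achievable with $L+1$ rounds, and with one round if $\tau=1$.
\end{lemma}
\begin{IEEEproof}
The first round has $m=\lfloor\tau n\rfloor$ cells. The other cells use the given code, whose rate per first-round cell tends to $R'=(1-\tau)R_0/\tau$. Fix $0<R_1<F(P)+R'$. By hypothesis we can choose $R_k>I(X_k;S^{k-1}|X^{k-1})$, $k\ge2$, so that
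\begin{equation}\label{eq:pack}
\sum_{j\ge k}R_j<I(X_k^K;Y|X^{k-1})+R'\qquad\text{for all }k\in[K].
\end{equation}

\textit{Codebook Generation}: For each $k$ and each $(j_1,\dots,j_{k-1})$, draw $\lceil2^{mR_k}\rceil$ words $x_k(j_1,\dots,j_k)$ independently and memorylessly from $P_{X_k|X^{k-1}}$, given the preceding words. Assign to each $(j_1,\dots,j_K)$ an independent uniform \emph{hash} in the message set of the given code.

\textit{Encoding}: Set $j_1=M$. At stage $k\ge2$, choose $j_k$ with probability proportional to the likelihood of the observed states under $P_{S^{k-1}|X^k}$, or arbitrarily if all likelihoods vanish. Send the hash with the given code.

\textit{Decoding}: Decode the given code. Then find the unique index tuple that has this hash and whose words are jointly typical with $Y[1]$.

\textit{Analysis of Probability of Error}: The hash is uniform, so the first decoding step succeeds with probability tending to one. For the second we use the conditional soft-covering lemma \cite{Cuff}. It states that a uniformly chosen word of a conditionally random codebook of rate above $I(X_k;S^{k-1}|X^{k-1})$, sent through $P_{S^{k-1}|X^k}$, gives an output whose law is within $o(1)$ of the memoryless $P_{S^{k-1}|X^{k-1}}$ in expected total variation.

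Call a law \emph{ideal} if the indices chosen so far are uniform and the states so far are drawn memorylessly from $P$ given the chosen words. The law after stage~1 is ideal. Our encoder samples $j_k$ from its posterior under the ideal law, so by soft covering the choice of $j_k$ preserves idealness up to $o(1)$. Applying $W_k$ preserves it exactly, since $P\in\mathcal P$.

We may thus assume that the indices are uniform and that $Y[1]$ is the output of $P_{Y|X}$. The true tuple is then typical with high probability. A tuple that first differs from it at position $k$ is typical and has the right hash with probability at most $2^{-m(I(X_k^K;Y|X^{k-1})+R'-\epsilon)}$, where $\epsilon$ is arbitrarily small. By \eqref{eq:pack} and the union bound the error vanishes. Finally, fix the codebook, the hash, and the encoder's randomness.
\end{IEEEproof}

For Theorem~\ref{th:two}, take a feasible point and discard the rounds with $\tau_l=0$. If all inequalities in \eqref{eq:cond} are strict, apply Lemma~\ref{lem:add} for $l=L,\dots,1$, using $F\ge G$. If some $P^\circ\in\mathcal P$ has $G(P^\circ)>0$, replace each $P_l$ by $(1-\epsilon)P_l+\epsilon P^\circ$. By concavity the inequalities become strict, and we let $\epsilon\to0$.

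Suppose now that there is no such $P^\circ$. Then $Q(y|x_1,x_2)$ does not depend on $x_2$, since otherwise a constant $X_1$ and a uniform $X_2$ independent of $S$ would give $G>0$. By \eqref{eq:id} and \eqref{eq:jensen},
\[
G(P)\le H(Y|X_1)+\Ex\log Q(Y|X_1)\le0 .
\]
Hence $G(P)\ge0$ forces $P_{Y|X_1}=Q$ and $F(P)=I(X_1;Y)\le C_Q$. If $C_Q=0$, backward induction in \eqref{eq:cond} gives $F(P_l)=0$ for all $l$, and there is nothing to prove. If $C_Q>0$, use an ordinary code of rate $C_Q$ in the last round, increase $\tau_L$ by $\epsilon$, and renormalize. The inequalities for $l<L$ become strict, and Lemma~\ref{lem:add} applies.

For Theorem~\ref{th:limit}, note that $G_k\ge-H(X_k^K|X^{k-1},Y)\ge-a$. If $C_Q>0$, apply Lemma~\ref{lem:add} with a maximizer of $F$, with $R_0=C_{K,L}\ge C_Q$, and with $\tau\uparrow C_Q/(a+C_Q)$. This gives \eqref{eq:geom}. If $C_Q=0$, then $Q(y|x)=Q(y)$, and \eqref{eq:jensen} gives $F\le H(Y)+\Ex\log Q(Y)\le0$.

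\subsection{Converse Proof}

Consider codes of rate at least $R$, along a sequence $n\to\infty$, that are correct with probability $2^{-o(n)}$. It suffices to show that $R\le\sum_l\tau_lF(P_l)$ for some point satisfying \eqref{eq:cond}. The argument holds for every $K$.

Condition the law of $(M,\mathbf S,\mathbf Y)$ on correct decoding, and compute all entropies under this new law. Then $(M,\mathbf X)$ is a function of $\mathbf Y$, and the divergence from the original law is $o(n)$. Let $\Theta_l$ consist of $M$ and the states and outputs before round $l$. Let $P_l$ be the law of $(X,S,Y)$ in a uniformly chosen cell of round $l$.

The chain rule splits the divergence into nonnegative terms, one for $M$ and one for each stage of each round. Each is $o(n)$, so
\[
H(M)\ge nR-o(n),\qquad H(S[l],Y[l]\,|\,\Theta_l)=n_l\eta(P_l)-o(n).
\]
Divergence from a product law is superadditive and convex. Hence the conditional divergence of $P_l(s_k|x^k,s^{k-1})$ from $W_k$ is $o(n)/n_l$. Pass to a subsequence along which $n_l/n\to\tau_l$ and $P_l$ converges. The limit lies in $\mathcal P$ whenever $\tau_l>0$.

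Since $\Theta_l$ determines $X_1[l]$, and $(\Theta_l,Y[\ge l])$ determines $\mathbf X$,
\begin{align*}
\sum_{j\ge l}n_j\eta(P_j)-o(n)&\le H(Y[\ge l]\,|\,\Theta_l)+H(S[\ge l]\,|\,\mathbf X,\mathbf Y)\\
&\le n_lH_{P_l}(Y|X_1)+\sum_{j>l}n_jH_{P_j}(Y)+\sum_{j\ge l}n_jH_{P_j}(S|X,Y).
\end{align*}
Similarly,
\[
nR+\sum_jn_j\eta(P_j)-o(n)\le H(M,\mathbf S,\mathbf Y)\le\sum_jn_j\big[H_{P_j}(Y)+H_{P_j}(S|X,Y)\big].
\]
All these laws are supported where $W>0$, so $\eta$ is bounded and continuous on them. Divide by $n$ and use \eqref{eq:id}. The first bound becomes \eqref{eq:cond}, and the second becomes $R\le\sum_l\tau_lF(P_l)\le C^*$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:red}}\label{app:red}

Here rates and entropies are in base $q$. Implied constants depend only on the test and $L$, and $o(\cdot)$ refers to $d\to\infty$. We write $N_{t,i}$ and $f_{s,i}$ for the bits of cell $i$. In a round, $V$ is the set of pairs $v=(i,r)$ of a cell and a register, and $v$ inherits the parameters of $r$. The demanded and exposed subsets of $V$ are $D$ and $E$, and $U=D\cup E$.

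\subsection{Achievability Proof}

First let $L=1$. Take permutations $\sigma_g$ that reject a fraction at most $1/d$ of the points, and let $[n]$ consist of many disjoint copies of their domain. Put $\sigma_{a_g}=\sigma_g$ and $\sigma_{b_w}=\sigma_w$. Then $\sigma_{s''}=\sigma_{s'}\sigma_s$ in every triangle pool.

\textit{Checks}: For each $i\in[n]$, a triangle pool has a check consisting of its $\zeta$-, $\alpha$-, and $\beta$-registers in cells $i$, $\sigma_si$, and $\sigma_{s''}i$. The edge pool of $s$ has a check consisting of its $\zeta$-register in cell $i$ and its other register in cell $\sigma_si$. Give each new switch the permutation that leads from the cell of its register to the cell of the member of the same check that has the switch's type. Every wire then has this property. The $Jn$ checks partition $V$.

\textit{Encoding}: The second stage computes the sum of $T$ over each check. It encodes these sums and the message with a uniformly random codebook of $q^{n(R+J)}$ words. The third stage sets $f_{s,i}=N_{t,\sigma_si}$, where $t$ is the type of $s$. It sets $\hat T_v=T_v$ on $D\setminus E$, and $\hat T_v=0$ elsewhere.

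\textit{Decoding}: The decoder finds $\mathbf X_2$ from its received symbols, and reads $f$ from the output. If $v$ is demanded, all other members of its check are exposed, so the check sum gives $T_v$.

\textit{Analysis of Probability of Error}: A register is both demanded and exposed with probability at most $\delta_r\rho_r$. An accepted cell fails with probability at most $|\mathcal W|/d^2$, and any cell with probability at most $1/d$. The mean charge per cell is therefore at most $\sum_r\lambda_r\rho_r+O(d^{-1/2})$. The charges are independent of the codebook, and i.i.d.\ across the copies. By the law of large numbers and the union bound, the rate $\Lambda-\ell'$ is achievable for some $\ell'=\ell+O(d^{-1/2})$ with $\ell'\ge\ell$.

Now suppose that a rate $R\in[\Lambda-\ell',\Gamma]$ is achievable. Add a first round with $f=0$, in which $\hat T=T$ on $D$ and $\hat T=0$ elsewhere. It has no charges and carries $\Lambda$ message symbols per cell. Its demanded values, about $\delta$ per cell, are sent with the given code. The new rate is $\tilde R=\Lambda R/(R+\delta)$, and $\Gamma-\tilde R=\delta(\Gamma-R)/(R+\delta)$. After $L-1$ such steps the gap to $\Gamma$ is at most
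\[
\ell'\big(\delta/(\Lambda-\ell')\big)^{L-1}=\theta\big(\ell+O(d^{-1/2})\big).
\]
All constants are explicit, which proves part 1).

\subsection{Converse Proof}

We reduce part 2) to the following lemma, which is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Suppose that for infinitely many admissible $d$ there are a number $n$ of cells, Boolean functions $f_{s,i}$ of $N=(N_{t,i})$, and a nondecreasing function $h$ on the subsets of $V$, with $h(\emptyset)=0$, that satisfy the following. For some $\gamma=O(nd^{-6})$ and all $A,A'\subseteq V$,
\begin{align}
h(A\cup A')+h(A\cap A')&\le h(A)+h(A')+\gamma,\label{eq:sub}\\
h(A\cup A')&\le h(A)+|A'|+\gamma.\label{eq:lip}
\end{align}
Moreover, with $p_v=\Pr(v\in E)$,
\begin{align}
\Ex\big[\,|D\cap E|+h(U)-h(E)+\#\{\text{failing cells}\}\big]&=O(nd^{-3/2}),\label{eq:small}\\
h(V)-\sum_v\lambda_vp_v&\ge\sum_v(\mu_v-\lambda_v\rho_v)-o(n).\label{eq:opt}
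\end{align}
Then the test has value $1$.
\end{lemma}

For each $d$ in part 2), take a code of rate at least $R_d-1/\log q$ whose length is sufficiently large and whose error probability is sufficiently small in terms of $d$. Write $\lesssim$ for an inequality up to $O(n/\log q)$, which is $o(\theta n)$. This absorbs Fano's bound on $H(M,\mathbf X|\mathbf Y)$ and the entropy of $N$, $f$, and the flags.

\textit{The last round is nearly optimal.} Let $\Theta_l$ consist of $M$ and the states before round $l$. It determines all earlier inputs and outputs. Put $Z_l=(\Theta_l,X_2[l])$ and, for round $l$,
\begin{gather*}
\chi_l=\Ex\Big[\sum_{v\in E}\lambda_v+\omega\,\#\{\text{bad cells}\}\Big],\qquad y_l=\chi_l+I(T[l];Z_l),\qquad\Delta_l=H(X_3[l]\,|\,Z_l,Y[l]),\\
g_l=H(Y[l])+H(T[l]\,|\,Z_l,X_3[l],Y[l])-|\cR|n_l .
\end{gather*}
Since $N$ is part of the output, Fano's inequality and the chain rule give
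\[
H(Y[\ge l]\,|\,\Theta_l)\ge I(T[\ge l];Y[\ge l]\,|\,\Theta_l)\gtrsim\sum_{j\ge l}\big[|\cR|n_j-H(T[j]\,|\,Z_j,X_3[j],Y[j])\big].
\]
Thus $I(\Theta_l;Y[\ge l])\lesssim\sum_{j\ge l}g_j$. Fano's inequality also gives $nR_d\lesssim I(\Theta_1;\mathbf Y)$ and $\Delta_l\lesssim I(\Theta_{l+1};Y[\ge l+1])$. Hence
\begin{equation}\label{eq:flow}
nR_d\lesssim\sum_jg_j,\qquad\Delta_l\lesssim\sum_{j>l}g_j .
\end{equation}
Counting output symbols gives $H(Y[l])\lesssim n_l\Lambda-\chi_l$. As $X_3[l]$ is a function of $(Z_l,T[l],Y[l])$, the second term of $g_l$ equals $H(T[l]\,|\,Z_l,Y[l])-\Delta_l$. Therefore
\begin{equation}\label{eq:g}
g_l\lesssim n_l\Lambda-y_l-\Delta_l .
\end{equation}

The $T_v$ are independent, so $I(T_A;Z_l)\le\sum_{v\in A}I(T_v;Z_l|T_{<v})$ for any fixed order of $V$. Also $N[l]$ is independent of $(T[l],Z_l)$, and $\delta_v\le1/2$. This gives the first inequality in
\[
n_l\delta-\tfrac12I(T[l];Z_l)\le H(T_D|Z_l,N[l])\lesssim\Ex|E|+\Delta_l+|\cR|\,\Ex\#\{\text{bad cells}\}\le\Delta_l+\tfrac12\chi_l .
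\]
The second holds because $Y[l]$ and $X_3[l]$ determine $T_D$ outside the bad cells. So $\Delta_l\gtrsim n_l\delta-y_l/2$, and \eqref{eq:g} gives $g_l\lesssim n_l\Gamma-y_l/2$.

The first part of \eqref{eq:flow} now yields $\sum_ly_l=O(\theta n)$. The second yields $\delta\sum_{j\ge l}n_j\le\Lambda\sum_{j>l}n_j+O(\theta n)$. Iterating for $l<L$, we get $n_L\ge(1-o(1))\theta n$. Finally, use \eqref{eq:g} for $l=L$ and $g_l\lesssim n_l\Gamma$ for $l<L$ to get
\begin{equation}\label{eq:yL}
y_L\lesssim n(\Gamma-R_d)+\delta n_L,\qquad\text{and hence}\qquad y_L\le(\ell+o(1))\,n_L .
\end{equation}

\textit{Fixing a realization.} From now on we consider only the last round, and write $n$ for $n_L$, which can be made arbitrarily large. Given a value $(z,\mathsf t)$ of $(Z_L,T[L])$, the switches are functions of $N$, and $N$ keeps its product law. Put
\[
\phi(A)=\Pr(T_A=\mathsf t_A\,|\,Z_L=z),\qquad h(A)=-\log_q\phi(A).
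\]
This $h$ is nondecreasing. Also $h(V)\le|V|$, because $T[L]$ is uniform on its support given $z$.

Over a random $(z,\mathsf t)$, the ratio $\phi(A)\phi(A')/[\phi(A\cap A')\phi(A\cup A')]$ has mean at most $1$, and $\phi(A)/\phi(A\cup A')$ has mean at most $q^{|A'|}$. So each instance of \eqref{eq:sub} or \eqref{eq:lip} is violated with probability at most $q^{-\gamma}$.

Next fix any candidate value of $N$, $f$, and the flags. It specifies $E$ and the set $D_0$ of demanded registers in cells that are not bad. With this value, the decoder's estimate of $\hat T_{D_0}$ is a fixed function of $(z,\mathsf t_E)$. The event that this function equals $\mathsf t_{D_0}$ while $h(E\cup D_0)>h(E)+\gamma$ has probability at most $q^{-\gamma}$.

There are $2^{O(n)}$ events of these three kinds. For a suitable $\gamma=O(n/\log q)$, none occurs with probability at least $1-2^{-n}$. With probability $1-o(1)$ the conditional error probability given $(z,\mathsf t)$ is also at most $d^{-2}$. The quantity
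\[
|V|-h(V)+\sum_v\lambda_vp_v+\omega\,\Ex\#\{\text{bad cells}\},
\]
computed given $(z,\mathsf t)$, is nonnegative and has mean $y_L$. By \eqref{eq:yL} it is at most $(\ell+o(1))n$ for some realization with all the preceding properties.

Fix this realization. Since $\ell n=\sum_v(1-\mu_v+\lambda_v\rho_v)$, we obtain \eqref{eq:opt}. The mean number of bad cells is $O(nd^{-3/2})$. Whenever decoding is correct, $h(U)\le h(E)+|\cR|\,\#\{\text{bad cells}\}+2\gamma$. This gives \eqref{eq:small}, and Lemma~\ref{lem:rigid} applies. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Write $x\preceq y$ for $x\le y+o(n/d)$, and $x\simeq y$ if both $x\preceq y$ and $y\preceq x$. Put
\[
\mu(A)=\sum_{v\in A}\mu_v,\qquad e(A)=h(A)-\mu(A),\qquad\nu(A)=|A|-h(A)\ge-\gamma .
\]
By \eqref{eq:lip},
\begin{equation}\label{eq:her}
h(A)\ge|A|-\nu(A')-\gamma\qquad\text{whenever }A\subseteq A'.
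\end{equation}

We use the following averaging inequality. Let $g$ satisfy \eqref{eq:sub}, $g(\emptyset)=0$, and $|g(A)-g(A')|\le|A\triangle A'|+\gamma$, as $e$ does. Define $\hat g(u)=\int_0^1g(\{v:u_v>x\})\,dx$. If a random set $A$ has marginals $u_v=\Pr(v\in A)$, then for every $u'\in[0,1]^V$,
\begin{equation}\label{eq:avg}
\Ex g(A)\ge\hat g(u')-\|u-u'\|_1-O(n/d^2).
\end{equation}
To see this, take $k=d^4$ independent copies of $A$, with empirical marginals $\bar u$. At most $k^2$ replacements of two sets by their union and intersection sort the copies into a chain. So the average of $g$ over the copies is at least $\hat g(\bar u)-k\gamma$. Now use $|\hat g(\bar u)-\hat g(u')|\le\|\bar u-u'\|_1+\gamma$ and $\Ex\|\bar u-u\|_1\le|V|/\sqrt k$.

\subsection{The Exposure Probabilities}

Take $k=d^{5/4}$ independent copies $(E_m,U_m)$ of $(E,U)$, and let $U_{\le m}=U_1\cup\dots\cup U_m$. Let $B$ be the set of those $v$ that are exposed in the first copy whose $U_m$ contains $v$. Since $E_m\subseteq B\cup U_{\le m-1}$, \eqref{eq:sub} gives
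\[
h(B\cup U_{\le m})-h(B\cup U_{\le m-1})\le h(U_m)-h(E_m)+\gamma .
\]
Put $u_v=\Pr(v\in U)\ge1/d$. Then $\Ex|V\setminus U_{\le k}|=o(n)$. Summing over $m$ and using \eqref{eq:lip} and \eqref{eq:small}, we get $h(V)\le\Ex|B|-\Ex\nu(B)+o(n)$.

Let $\psi_v(x)=x/(\delta_v+x)$. We have $\Pr(v\in B)=(1-(1-u_v)^k)\,p_v/u_v$ and $0\le p_v/u_v-\psi_v(p_v)\le d\Pr(v\in D\cap E)$. Hence $\sum_v|\Pr(v\in B)-\psi_v(p_v)|=o(n)$. A direct calculation gives
\[
\psi_v(p_v)=\mu_v+\lambda_v(p_v-\rho_v)-\lambda_v\frac{(p_v-\rho_v)^2}{\delta_v+p_v}.
\]
Comparing with \eqref{eq:opt}, we find
\[
\Ex\nu(B)+\sum_v\lambda_v\frac{(p_v-\rho_v)^2}{\delta_v+p_v}\le o(n).
\]
Also \eqref{eq:opt} implies $\sum_vp_v=O(n/d)$. By the Cauchy--Schwarz inequality and \eqref{eq:small}, and since $\psi_v$ is $d$-Lipschitz,
\begin{equation}\label{eq:marg}
\|p-\rho\|_1\simeq0,\qquad\|u-\pi\|_1\simeq0,\qquad\Ex\nu(B)=o(n),\qquad\sum_v|\Pr(v\in B)-\mu_v|=o(n).
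\end{equation}
In particular $\sum_vu_v^2\le\sum_v(\pi_vu_v+|u_v-\pi_v|)\simeq0$. By \eqref{eq:her}, uniformly in $A$,
\begin{equation}\label{eq:base}
h(A)\ge\Ex h(A\cap B)\ge\mu(A)-o(n).
\end{equation}

\subsection{Two Inequalities for Couplings}

Let $(N,N')$ be any coupling of two copies of $N$. Primes on $D$, $E$, $U$, and $f$ refer to $N'$. Every random $A\subseteq U\cup U'$ has $\Ex e(A)\succeq0$. This follows from \eqref{eq:avg} and \eqref{eq:base}, with the marginals of $A$ truncated at $2\pi_v$. Call such an $A$ \emph{tight} if $\Ex e(A)\simeq0$. By \eqref{eq:sub}, the union and the intersection of two tight sets are tight.

By \eqref{eq:small} and \eqref{eq:marg},
\[
\Ex\mu(U)\preceq\Ex h(U)\simeq\Ex h(E)\preceq\Ex|E|\simeq\Ex\mu(U).
\]
So $U$ and $U'$ are tight, and $\Ex\nu(E)\simeq0$.

Let $V_j$ be the part of $V$ in pool $j$, let $V_{\ge j}=\bigcup_{m\ge j}V_m$, and put $\kappa_0=0$. The $V_{\ge j}$ are the level sets of $\pi$, so \eqref{eq:avg} gives
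\[
\sum_j\frac{\kappa_j-\kappa_{j-1}}d\,e(V_{\ge j})=\hat e(\pi)\preceq0 .
\]
With \eqref{eq:base} this implies $|e(V_{\ge j})|=o(n)$ for all $j$. Apply \eqref{eq:avg} to $U\cup V_{\ge j}$, with $u'=1$ on $V_{\ge j}$ and $u'=\pi$ elsewhere. It gives $\Ex e(U\cup V_{\ge j})\succeq e(V_{\ge j})$. By \eqref{eq:sub}, $U\cap V_{\ge j}$ is tight.

Fix $j$, and put $\Phi=U\cap U'\cap V_j$ and $\Omega=V_{\ge j+1}$. The sets $U\cap\Omega$ and
\[
\Psi=\Phi\cup(U\cap\Omega)=(U\cap V_{\ge j}\cap U')\cup(U\cap\Omega)
\]
are tight, and $\Ex\mu(U\cap\Omega)\simeq\Ex|E\cap\Omega|$. By \eqref{eq:her}, $h(\Psi)\ge|\Phi\cap E|+|E\cap\Omega|-\nu(E)-\gamma$. Hence $\Ex|\Phi\cap E|\preceq\Ex\mu(\Phi)$. Since $\Phi\setminus E\subseteq D$, we obtain the first inequality,
\begin{equation}\label{eq:I}
\Ex\sum_{v\in\Phi}(1-\mu_v)\preceq\Ex|D\cap U'\cap V_j| .
\end{equation}
The second is that, for every random $D^\circ\subseteq D\cap D'\cap V_j$ whose membership events are independent,
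\begin{equation}\label{eq:II}
\Ex|D^\circ|\preceq\Ex\mu(\Phi).
\end{equation}

To prove \eqref{eq:II}, apply \eqref{eq:sub} to $\Psi$ and $\Omega$. This gives $\Ex h(D^\circ\cup\Omega)-h(\Omega)\preceq\Ex\mu(\Phi)$, and we bound the left side from below. Fix a constant $k$. Let $B_1,\dots,B_k$ be independent copies of $B$, independent of $D^\circ$. Put
\[
B_m^*=(V_j\cap B_m)\setminus\bigcup_{m'<m}B_{m'},\qquad\Omega_m=\Omega\cup\bigcup_{m'<m}(D^\circ\cap B_{m'}^*).
\]
For $A\subseteq B_m^*$ let $g(A)=h(A\cup\Omega_m)-h(\Omega_m)-|A|$. Apply \eqref{eq:her} to $A\cup(B_m\cap\Omega)\subseteq B_m$, and \eqref{eq:lip} to $\Omega_m$. Then
\[
g(A)\ge-\big[\nu(B_m)+h(\Omega)-|B_m\cap\Omega|+|\Omega_m\setminus\Omega|+2\gamma\big].
\]
The bracket is nonnegative, as $g(\emptyset)=0$, and has mean $o(n)$. Given $B_1,\dots,B_k$ and $\Omega_m$, the set $D^\circ\cap B_m^*$ has marginals $O(1/d)$. So \eqref{eq:avg} gives $\Ex g(D^\circ\cap B_m^*)\succeq0$. Summing over $m$ and using \eqref{eq:marg},
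\[
\Ex h(D^\circ\cup\Omega)-h(\Omega)\succeq\Ex|D^\circ|-(1-\min_r\mu_r)^k\,O(n/d).
\]
As $k$ is arbitrary, \eqref{eq:II} follows.

\subsection{Each Switch Copies One Bit}

Let $s$ be a switch of type $t$ that has an edge pool $j$. Let $r$ and $r'$ be the $\zeta$- and $t$-registers of this pool, so that $\mu_r+\mu_{r'}=1$. Write $f_i=f_{s,i}$ and $\varrho=k_t/d=\rho_r$. By \eqref{eq:marg}, $\sum_i|\Ex f_i-\varrho|\simeq0$.

Form $N'$ by keeping each bit of type $t$ or $\zeta$ independently with probability $1/2$, and resampling all bits that are not kept. For a Boolean function $\varphi$ of $N$, let $\xi(\varphi)\le\Ex\varphi$ be the squared norm of its degree-one part in the bits of these two types. The orthogonal expansion of $\varphi$ gives
\begin{equation}\label{eq:four}
\Ex[\varphi(N)\varphi(N')]\le(\Ex\varphi)^2+\tfrac12\Ex\varphi-\tfrac14\big(\Ex\varphi-\xi(\varphi)\big).
\end{equation}
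In particular $\sum_i\Pr((i,r')\in\Phi)\preceq n\pi_r/2$. Let $D^\circ$ consist of the demanded elements of $V_j$ whose bit was kept. Then $\Ex|D^\circ|=n\pi_r/2$, and \eqref{eq:II} forces $\sum_i\Pr((i,r)\in\Phi)\succeq n\pi_r/2$. On the other hand,
\[
\Pr((i,r)\in\Phi)\le\Ex[f_if_i']+\tfrac12\delta_r+\delta_r^2+2\big[\Pr((i,r)\in D\cap E)+\delta_r\Ex f_i\big].
\]
Hence $\sum_i\Ex[f_if_i']\succeq n\varrho/2$, and \eqref{eq:four} gives $\sum_i(\Ex f_i-\xi(f_i))\simeq0$. By Markov's inequality, for all but $o(n)$ cells both $\Ex f_i$ and $\xi=\xi(f_i)$ equal $(1+o(1))\varrho$.

Fix such a cell, and write the degree-one part of $f_i$ as $\bar f=\sum_\iota c_\iota(N_\iota-\Ex N_\iota)$. Here $c_\iota=\Ex[f_i|N_\iota=1]-\Ex[f_i|N_\iota=0]$. Independence gives $\Ex\bar f^4\le\xi\max_\iota c_\iota^2+3\xi^2$. H\"older's inequality gives $\xi=\Ex[f_i\bar f]\le(\Ex f_i)^{3/4}(\Ex\bar f^4)^{1/4}$. Together they imply $\max_\iota|c_\iota|\ge1-o(1)$.

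Since $\Ex[f_i|N_\iota=0]\le2\Ex f_i=o(1)$, some bit has $\Ex[f_i|N_\iota=1]\ge1-o(1)$. Then $\Ex N_\iota\le(1+o(1))\varrho$, so its type is $t$ and not the heavier type $\zeta$. Call its cell $\sigma_si$. Then $\Pr(f_i\ne N_\iota)=o(\varrho)$. Defining $\sigma_s$ arbitrarily on the exceptional cells, we have
\begin{equation}\label{eq:copy}
\sum_i\Pr(f_{s,i}\ne N_{t,\sigma_si})\simeq0 .
\end{equation}

Let the image of $\sigma_s$ have $n'$ cells. Use a new coupling that keeps the bits of type $t$ in these cells and resamples all other bits. By \eqref{eq:copy}, inequality \eqref{eq:I} gives
\[
(1-\mu_r)\varrho n+(1-\mu_{r'})\varrho n'\preceq\varrho n'.
\]
Since $1-\mu_r=\mu_{r'}$, we get $n'=n-o(n)$. After changing $o(n)$ values, $\sigma_s$ is a permutation and \eqref{eq:copy} still holds.

\subsection{The Permutations Pass the Test}

Consider a triangle pool $j$ with switches $s,s',s''$. All its switches have edge pools, so \eqref{eq:copy} applies to them. Let $\Xi=\{i:\sigma_{s''}i\ne\sigma_{s'}\sigma_si\}$. Set $N'_{\beta,\sigma_{s''}i}=N_{\alpha,\sigma_si}$ for $i\in\Xi$, and draw all other bits of $N'$ afresh. This is a valid coupling, since the maps are bijections and $k_\alpha=k_\beta=1$.

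Up to the errors in \eqref{eq:copy}, the $\zeta$-register of a cell $i\in\Xi$ lies in $\Phi$ whenever $N_{\alpha,\sigma_si}=1$. So the left side of \eqref{eq:I} is $\succeq c|\Xi|/d$ for a constant $c>0$.

The right side is $\simeq0$. Indeed, an element whose demand bit is not copied into $N'$ contributes $\delta_vu_v$. The remaining elements are the $\alpha$-registers in the cells $\sigma_si$, $i\in\Xi$. Up to the errors in \eqref{eq:copy}, such a register lies in $U'$ only if one of three bits of $N'$ equals $1$. These are an $\alpha$-bit, a $\zeta$-bit, and $N'_{\beta,\sigma_{s'}\sigma_si}$. All three are independent of its demand bit, which equals $N'_{\beta,\sigma_{s''}i}$. So it contributes $O(1/d^2)$. Thus $|\Xi|=o(n)$.

Put $\sigma_g=\sigma_{a_g}$. By induction on the length of $w$, all but $o(n)$ cells satisfy $\sigma_{b_w}i=\sigma_{b_\varnothing}\sigma_wi$ for every $w\in\mathcal W$. Fix such a cell. With probability $(1-o(1))/d$, the bit $N_{\beta,\sigma_{b_\varnothing}i}$ is $1$ and all other bits among the $N_{\beta,\sigma_{b_w}i}$ are $0$. In this event, unless a switch differs from its bit,
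\[
\{w:f_{b_w,i}=1\}=\{w:\sigma_wi=i\},
\]
so the cell fails if the point $i$ is not accepted. By \eqref{eq:small} and \eqref{eq:copy}, only $o(n)$ points are not accepted. Letting $d\to\infty$ shows that the value of the test is $1$. \hfill$\blacksquare$

\end{document}
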